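# SGD ON AN ATTENTION DENOISER ATTAINS THE GENERATIVE LEAP EXPONENT: DIFFUSION PREDICTION INTERVALS FOR GAUSSIAN MULTI-INDEX REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coverage guarantees for conditional diffusion models usually assume that the denoising loss is minimized exactly. We analyze the training itself. The covariates are standard Gaussian in $\mathbb R^d$, and a bounded scalar response depends on them through $r$ unknown directions and an arbitrary fixed link. The score network is one attention layer with Ornstein–Uhlenbeck logits, whose output gate is kept small during training.

We prove that projected stochastic gradient descent on the usual denoising loss, started at $I/\sqrt d$, recovers $r$ and the index space from $O(d^{\max(1,k^\star/2)}\log^3d)$ samples. Here $k^\star$ is the generative leap exponent of the link. The power of $d$ matches the known lower bound for low-degree algorithms. We then open the gate and sharpen the learned attention. If the conditional distribution function is Lipschitz in the response and $\beta$-Hölder in the index, with $1\le\beta\le2$, the resulting prediction intervals have pointwise coverage error $\widetilde O(n^{-\beta/(2\beta+r)}+\sqrt{d/n})$. This holds on the event that training succeeds, at test points with bounded index and norm $O(\sqrt d)$.

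## 1 INTRODUCTION

A conditional diffusion model turns uncertainty quantification into sampling: one generates responses at a new input and reports their quantiles (Han et al., 2022). The paper *Capturing Uncertainty in Regression via Conditional Diffusion Models*, cited below as [CDM], justifies this procedure for heteroscedastic Gaussian regression. It bounds the pointwise coverage error by $n^{-\beta/(4(d+\beta+1))}$, up to logarithms and a distribution-shift coefficient.

That guarantee concerns an exact empirical risk minimizer, and it needs exponentially many samples in $d$. It also does not explain why one should diffuse a *scalar* response, when a mean and a variance can be fitted directly. In high dimension both issues depend on whether training finds the few features on which the response depends. We therefore ask:

*Can gradient descent on the denoising loss find every feature that affects the predictive distribution, with as few samples as the best known efficient algorithms?*

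We study Gaussian multi-index models, for which the benchmark is known. Damian, Lee and Bruna (2025) attach to each link a generative leap exponent $k^\star$. They show that low-degree algorithms need order $d^{\max(1,k^\star/2)}$ samples, and they attain this order with a sequence of Hermite-tensor spectral estimators.

Up to logarithms, the answer is yes for a single attention layer trained with a small output gate. Our contributions are the following.

1. For every fixed link with a bounded scalar response, one run of projected stochastic gradient descent (SGD) with a constant step size recovers the index space at this sample size (Theorem 4.4). Training uses no link-specific label transformation, no activation designed for $k^\star$, and no stages.
2. Under a Hölder condition, the sharpened sampler has pointwise coverage at the $r$-dimensional nonparametric rate, plus a parametric term (Theorem 4.5). Explicit dependence on the test point replaces the shift coefficient.
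3. Within the model of [CDM], we give links that the denoiser learns from $\widetilde O(d)$ samples, although their first two conditional moments carry no signal below any prescribed degree (Section 5).

The sample exponent is due to Damian, Lee and Bruna, whose estimator does not lose our logarithmic factor. What is new is that SGD on a standard loss attains it for all these links.

**Notation.** $\preceq$ is the Loewner order and $P_V$ is the orthogonal projector onto $V$. The standard Gaussian density in any dimension is $\varphi$. The Hermite tensors are $\mathrm{He}_\ell=(-1)^\ell\nabla^\ell\varphi/\varphi$, and $B[w]$ is the contraction of a symmetric tensor $B$ with a vector $w$. Constants $K,c>0$ depend only on the link and the training times $t_0,T$, and may change between lines.

## 2 EXTENDED RELATED WORK

**Diffusion models and coverage.** Fu et al. (2024) and [CDM] analyze empirical risk minimizers. Latourelle-Vigeant et al. (2026) and Kim and Lee (2026) study diffusion training in high dimension, but with fixed features. Localized conformal prediction has pointwise guarantees at the ambient rate $n^{-\beta/(2\beta+d)}$ (Conrad et al., 2026).

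**Gradient methods for index models.** One-pass training with squared loss is governed by the information exponent $p$ (Ben Arous et al., 2021). Correlational query lower bounds give $d^{p/2}$, which landscape smoothing attains (Damian et al., 2022; 2023). Transforming the labels replaces $p$ by the generative exponent (Damian et al., 2024). Such transformations can come from other losses (Joshi et al., 2024) or from batch reuse (Lee et al., 2024).

Chen et al. (2025) reach the generative exponent for single-index models, using modified gradient oracles and weight perturbation. Zhang et al. (2025) obtain near-linear sample size for multi-index links under a nondegeneracy condition. SGD can emulate any efficient learner if the network encodes that learner (Abbe and Sandon, 2020). Apart from such emulation, we know of no earlier gradient method that attains the generative leap for general links.

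**Ideas used here.** The leading part of our gradient is a kernel statistic over pairs of examples, as in Damian, Lee and Bruna (2025). It is the gradient of a dependence measure related to that of Gretton et al. (2005). Learning a metric inside a softmax over examples goes back at least to Goldberger et al. (2004). Bietti et al. (2023) use matrix Ornstein–Uhlenbeck operators to study multi-index gradient flows. Trockman and Kolter (2023) propose identity-like initialization of attention on empirical grounds.

## 3 ATTENTION-BASED CONDITIONAL DIFFUSION FOR REGRESSION

We observe independent copies of $(X,Y)\in\mathbb R^d\times[-1,1]$. An unbounded response can first be passed through $\tanh$, since intervals transform back with the same coverage.

The forward process is $dY_t=-\frac12Y_t\,dt+dW_t$. Its transition density is $\phi_t(u|y)=\mathcal N(u;\alpha_ty,\sigma_t^2)$, with $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. For a symmetric matrix $0\preceq A\prec I$, define the Mehler kernel

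$$M_A(x,x')=\frac{\mathcal N(x;Ax',I-A^2)}{\varphi(x)}.$$

It is symmetric in $x$ and $x'$. In one dimension, $\phi_t(u|y)=\varphi(u)M_{\alpha_t}(u,y)$.

Given a memory of examples $(x_j',y_j')_{j\le m}$ and a gate $\gamma\in(0,1]$, the score network is

$$s_{A,\gamma}(x,u,t)=\partial_u\log\Big[(1-\gamma)\varphi(u)+\frac\gamma m\sum_{j=1}^mM_A(x,x_j')\,\phi_t(u|y_j')\Big].\tag{3.1}$$

This is a softmax attention layer. Memory token $j$ has value $(\alpha_ty_j'-u)/\sigma_t^2$, and one extra token has the stationary value $-u$. At $A=I/\sqrt d$ and typical inputs, $\log M_A(x,x')=\langle x,x'\rangle/\sqrt d-\frac12+o(1)$, which is the usual scaled dot product.

Fix constants $0<t_0<T<\infty$. For a batch of queries $(x_i,y_i)_{i\le b}$, draw independent $t_i\sim\mathrm{Unif}[t_0,T]$ and $\xi_i\sim\mathcal N(0,1)$, and set $u_i=\alpha_{t_i}y_i+\sigma_{t_i}\xi_i$. The denoising loss is

$$\widehat{\mathcal L}(A)=\frac1{2b}\sum_{i=1}^b\big(s_{A,\gamma}(x_i,u_i,t_i)+\xi_i/\sigma_{t_i}\big)^2.$$

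Gradients are taken in the space of symmetric matrices. Put $a_0=d^{-1/2}$ and $\mathcal K=\{A:a_0I\preceq A\preceq\frac12I\}$. The Euclidean projection $\Pi$ onto $\mathcal K$ clips eigenvalues to $[a_0,\frac12]$.

---

**Algorithm 1** Prediction intervals from a trained attention denoiser

**Require:** data, test point $x_{\rm new}$, level $\alpha$, and parameters $S,b,\eta,\gamma,\beta,n_0\ge2,n_1$.

1. Set $A_0=I/\sqrt d$. For $s=0,\dots,S-1$, take $b$ fresh queries and $b$ fresh memory examples, and update
$$A_{s+1}=\Pi\Big(A_s-\frac\eta\gamma\nabla\widehat{\mathcal L}(A_s)\Big).$$
2. Let $\widehat P$ be the spectral projector of $A_S$ for eigenvalues at least $1/4$, and let $\widehat r$ be its rank. Set $h=n_0^{-1/(2\beta+\widehat r)}$ and $\widehat A=\sqrt{1-h^2}\,\widehat P$.
3. With $n_0$ fresh memory examples, run the reverse diffusion with score $s_{\widehat A,1}(x_{\rm new},\cdot,\cdot)$. Start from $\mathcal N(0,1)$ at time $2\log n_0$ and stop at time $n_0^{-2}$. Generate $n_1$ responses.
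4. **Return** $[\widehat q_{\alpha/2},\widehat q_{1-\alpha/2}]$, formed from their empirical quantiles.

---

One training step costs $O(b^2d+bd^2+d^3)$ arithmetic operations.

## 4 THEORY

**Assumption 4.1** (Multi-index model). $X\sim\mathcal N(0,I_d)$ and $Y\in[-1,1]$. The law of $Y$ given $X$ depends only on $Z=U^\top X$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns and $r\ge1$ is minimal. The *link*, meaning the law of $(Z,Y)$, does not depend on $d$.

**Definition 4.2** (Generative leap; Damian, Lee and Bruna, 2025). Start with $V_0=\{0\}$. Given $V=V_{j-1}\ne\mathbb R^r$, split $Z$ into components $Z_V$ and $Z_{V^\perp}$. Let $k_j$ be the least $k\ge1$ for which

$$\mathbb E[\mathrm{He}_k(Z_{V^\perp})\mid Y,Z_V]$$

is not almost surely zero, and call this random tensor $\zeta_j$. Let $W_j$ be the orthogonal complement, within $V^\perp$, of $\{w\in V^\perp:\zeta_j[w]=0\text{ a.s.}\}$. Set $V_j=V_{j-1}\oplus W_j$. The generative leap exponent is $k^\star=\max_jk_j$.

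Each $k_j$ is finite. Otherwise, completeness of the Hermite polynomials would make $Z_{V^\perp}$ independent of $(Y,Z_V)$, contradicting minimality. The construction therefore reaches $\mathbb R^r$ in at most $r$ leaps. We write $\bar k=\max(2,k^\star)$.

The next assumption is needed only for coverage.

**Assumption 4.3** (Hölder regularity). Fix $\beta\in[1,2]$. The function $F(y|z)=\mathbb P(Y\le y\mid Z=z)$ is Lipschitz in $(y,z)$. If $\beta>1$, then $\nabla_zF(y|\cdot)$ is $(\beta-1)$-Hölder, uniformly in $y$.

This covers the index version of the model in [CDM]: $Y=\tanh(f(Z)+g(Z)\epsilon)$, with $\epsilon\sim\mathcal N(0,1)$, with $f,g$ in a $\beta$-Hölder ball, and with $g$ bounded away from zero.

### 4.1 TRAINING AND COVERAGE GUARANTEES

**Theorem 4.4** (Training). Under Assumption 4.1, there is a constant $K$ with the following property. Let $d\ge256$ and $\delta\in(0,1)$, and suppose that

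$$S\ge K\log d,\qquad\eta\ge Kd^{\bar k/2-1},\qquad b\ge\frac{K\eta dS^2}{\delta},\qquad0<\gamma\le b^{-2}.$$

Then the event

$$\mathcal E=\big\{\widehat r=r,\ \ \|\widehat P-UU^\top\|_F\le K\eta^{-1/2}\big\}$$

has probability at least $1-\delta$.

For fixed accuracy and confidence, $2Sb=O(d^{\bar k/2}\log^3d)$ training samples therefore suffice.

**Theorem 4.5** (Coverage). Suppose that the conditions of Theorem 4.4 and Assumption 4.3 hold. Let $\mathrm{cov}_\alpha$ be the probability that the returned interval contains a fresh response at $x_{\rm new}$, given the data and the algorithm's randomness. For each $R>0$ there is a constant $K_R$ such that every fixed $x_{\rm new}$ with $\|U^\top x_{\rm new}\|\le R$ satisfies

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{0<\alpha<1}|\mathrm{cov}_\alpha-(1-\alpha)|\Big]\le K_R\left(n_0^{-\frac\beta{2\beta+r}}+\frac{1+\|x_{\rm new}\|/\sqrt d}{\sqrt\eta}+n_1^{-1/2}\right).$$

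The training parameters can be chosen without knowing the link, $r$ or $k^\star$.

**Corollary 4.6.** Given $n$ examples, take

$$S=\lceil\log^2d\rceil,\quad b=\lfloor n/(4S)\rfloor,\quad\eta=\frac b{dS^3},\quad\gamma=b^{-2},\quad n_0=n_1=\lfloor n/2\rfloor.$$

Suppose that Assumption 4.1 holds, $d\ge K$ and $n\ge d^{\bar k/2}\log^9d$. Then $\mathbb P(\mathcal E)\ge1-K/\log^2d$. Under Assumption 4.3, the bound in Theorem 4.5 is at most

$$K_R\left(n^{-\frac\beta{2\beta+r}}+\log^4d\;\frac{\sqrt d+\|x_{\rm new}\|}{\sqrt n}\right).$$

*Proof.* Here $\eta\asymp n/(d\log^8d)$. Apply the two theorems with $\delta=K/S$. ∎

The first term is the classical regression rate for a known $r$-dimensional index. The second term vanishes whenever $\|x_{\rm new}\|=o(\sqrt n/\log^4d)$. Training inputs have norm close to $\sqrt d$, so coverage survives large shifts in the irrelevant directions.

### 4.2 PROOF SKETCH

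We first explain the scaling informally. Attention of strength $a$ along a direction of leap $k$ receives a push of order $\eta a^{k-1}$. The initialization supplies $a=d^{-1/2}$ in *every* direction while keeping $\|A_0\|_F=1$, so the attention weights have bounded variance. The strength therefore doubles in one step when $\eta\gtrsim d^{k/2-1}$. A batch contains $b^2$ query–memory pairs, so the noise in the irrelevant entries has Frobenius norm of order $\eta d/b$. Keeping it small requires $b\gtrsim d^{k/2}$.

The proof has four steps, given in full in the appendices.

**Step 1: The mean gradient is monotone and controls its own variance.**

**Lemma 4.7.** There is a map $\Gamma$ from $\{C:0\preceq C\preceq\frac12I_r\}$ to positive semidefinite $r\times r$ matrices, depending only on the link, $t_0$ and $T$, with the following properties. It is bounded and increasing in the Loewner order. If $A\in\mathcal K$, $\|A\|_F\le2+\sqrt r$ and $\gamma\le\frac12$, then

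$$-\gamma^{-1}\nabla\widehat{\mathcal L}(A)=\widehat G+E,\qquad\mathbb E\widehat G=G:=U\Gamma(U^\top AU)U^\top,\qquad\mathbb E\|E\|_F\le K\gamma d.$$

Moreover, for all unit vectors $v,w$,

$$\mathrm{Var}(v^\top\widehat Gw)\le K\left(\frac{v^\top Gv+w^\top Gw}b+\frac1{b^2}\right).\tag{4.1}$$

**Step 2: Directions already learned expose the next leap.**

**Lemma 4.8.** For every leap $j$ and every $0<a\le\frac14$,

$$\Gamma\big(\tfrac14P_{V_{j-1}}+aP_{W_j}\big)\succeq c\big(P_{V_{j-1}}+a^{k_j-1}P_{W_j}\big).$$

Thus attention of constant strength on $V_{j-1}$ plays the role of conditioning on it. This is why training needs no stages.

**Step 3: A noisy step dominates a deterministic recursion.** Write matrices in blocks, with index 1 for the span of $U$ and index 2 for its orthogonal complement. Put $J(A)=\|A_{22}-a_0I\|_F$ and $\psi(x)=x/(1+x)$.

**Lemma 4.9.** Let $d\ge256$, $A\in\mathcal K$, $J(A)\le\frac1{16}$, $\eta\ge1$, $\gamma\le b^{-2}$ and $0<\tau\le\frac1{200}$. Set $H=A-(\eta/\gamma)\nabla\widehat{\mathcal L}(A)$ and $A^+=\Pi(H)$. With probability at least $1-K\eta d/(b\tau)$:

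- (a) $A^+_{11}\succeq\frac12\psi\big(\frac34(a_0I+\eta\Gamma(A_{11}))\big)$;
- (b) $J(A^+)\le J(A)+11\tau$;
- (c) $H_{11}\succeq\frac34\eta\Gamma(A_{11})$, $\ \|H_{21}\|_F\le K\sqrt\eta$, and $\|H_{22}\|_{\rm op}\le\frac12$.

Signals in different directions can differ by powers of $d$. The relative bound (4.1) stops noise from a strong direction from hiding a weak one. Iterating Lemmas 4.8 and 4.9 proves Theorem 4.4.

**Step 4: From features to coverage.** With the gate open, (3.1) is the exact score of a Nadaraya–Watson estimate in the learned features. Its bias is a Gaussian average of $F$. Rotational symmetry controls the effect of the irrelevant part of $x_{\rm new}$.

## 5 AN EXAMPLE: WHAT DENOISING ADDS

Squared loss and Gaussian likelihood see the response only through its first two powers. We now construct a link for which these powers carry no low-degree signal.

Fix $p\ge2$ and take $r=1$. Choose smooth $\chi_1,\dots,\chi_{p-1}$ supported in $(-2,-1)$ with $\mathbb E[\chi_l(Z)\mathrm{He}_m(Z)]=\mathbf 1_{l=m}$ for $1\le l,m<p$. Let $\chi\ge0$ be a fixed smooth bump, rescaled to have small width $\omega$ and centered at $1$. Set

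$$f=\chi-\sum_{l=1}^{p-1}\mathbb E[\chi(Z)\mathrm{He}_l(Z)]\,\chi_l,\qquad g^2=B^2-f^2,\qquad B=1+\|f\|_\infty.$$

For $\widetilde Y=f(Z)+g(Z)\epsilon$, the conditional mean has no Hermite component of degree $1,\dots,p-1$, and the conditional second moment is constant. However,

$$\mathbb E[\widetilde Y^3Z]=\mathbb E[(3B^2f-2f^3)Z]=-2\,\mathbb E[\chi^3Z]+O(\omega^3).$$

This is nonzero for small $\omega$, because $\mathbb E[\chi^3Z]\asymp\omega$. Hence $Y=\tanh\widetilde Y$ has $k^\star=1$, and Algorithm 1 finds the index from $O(d\log^3d)$ samples. By comparison, the correlational query bounds cited in Section 2 scale at least as $d^{p/2}$ for this mean function. They do not cover methods that reuse batches or transform the labels.

## 6 CONCLUSION AND LIMITATION

Denoising a scalar response tests the covariates against a complete family of functions of that response. Attention at scale $1/\sqrt d$ balances the noise across Hermite degrees. Together they let one gradient iteration learn every model in Assumption 4.1 at the generative leap exponent.

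The analysis needs standard Gaussian covariates and a fixed link, and its constants can be exponential in $r$. The gate is polynomially small during training, so the dynamics follow the part of the loss that is linear in the gate. We do not analyze training with an open gate. The final sharpening is prescribed and uses $\beta$, and the reverse diffusion is run in continuous time. The lower bound we quote concerns low-degree algorithms and the index space. We prove no lower bound for coverage.

## A PROOF OF LEMMA 4.7

**The covariate kernel.** We use two classical identities. For tensors $B_\ell$ of order $\ell$, Hermite orthogonality gives

$$\mathbb E\Big(\sum_\ell\langle B_\ell,\mathrm{He}_\ell(X)\rangle\Big)^2=\sum_\ell\ell!\,\|\mathrm{Sym}\,B_\ell\|^2,\tag{A.1}$$

where $\mathrm{Sym}$ is the orthogonal projection onto symmetric tensors. Mehler's formula is

$$M_A(x,x')=\sum_{\ell\ge0}\frac1{\ell!}\langle\mathrm{He}_\ell(x),A^{\otimes\ell}\mathrm{He}_\ell(x')\rangle.$$

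This is the Taylor series of an analytic function of $A$ on $\|A\|_{\rm op}<1$. Termwise differentiation gives $v^\top(\nabla_AM_A)w=\frac12(D_{vw}+D_{wv})$, where

$$D_{vw}(x,x')=\sum_{\ell\ge0}\frac1{\ell!}\big\langle\mathrm{He}_{\ell+1}(x)[v],\,A^{\otimes\ell}\mathrm{He}_{\ell+1}(x')[w]\big\rangle.$$

Let $\lambda_1,\dots,\lambda_d\le\frac12$ be the eigenvalues of $A$. On symmetric tensors, $A^{\otimes\ell}$ has eigenvalues $\lambda^\nu$, indexed by multi-indices with $|\nu|=\ell$. Take independent standard Gaussians $X,X'$ and unit vectors $v,w$. Applying (A.1) in both variables, and using $(\ell+1)^2\le3\cdot2^\ell$, gives

$$\mathbb ED_{vw}(X,X')^2\le\sum_\nu(|\nu|+1)^2\lambda^{2\nu}\le3\prod_i(1-2\lambda_i^2)^{-1}\le3e^{4\|A\|_F^2}\le K.\tag{A.2}$$

Consequently $\mathbb E\|\nabla_AM_A\|_F^2\le Kd^2$. Similarly, $\mathbb EM_A^2=\sum_\nu\lambda^{2\nu}\le K$.

**The response kernel.** Define

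$$\rho_t(u,y)=\partial_u\log M_{\alpha_t}(u,y)=\frac{\alpha_t(y-\alpha_tu)}{\sigma_t^2}.$$

Symmetry of the Mehler kernel gives, for $|y|\le1$,

$$M_{\alpha_t}(u,y)\le e^{1/2}\sigma_t^{-1}\exp\big(-(y-\alpha_tu)^2/(2\sigma_t^2)\big).$$

Thus $M_{\alpha_t}$, $M_{\alpha_t}|\rho_t|$ and $M_{\alpha_t}\rho_t^2$ are at most $K$ for all $u$ and all $t\in[t_0,T]$.

Let $\mathcal H=L^2(\mathrm{Unif}[t_0,T]\otimes\varphi)$, and define $\Phi(y)\in\mathcal H$ by $\Phi(y)(t,u)=\partial_uM_{\alpha_t}(u,y)$. Then $\|\Phi(y)\|\le K$. Given $(y,t)$, the noisy response $u$ has density $\varphi(u)M_{\alpha_t}(u,y)$. Hence, for every $\Psi\in\mathcal H$,

$$\mathbb E[\rho\,\Psi(t,u)\mid y]=\langle\Phi(y),\Psi\rangle,\qquad\mathbb E[\rho^2\Psi(t,u)^2\mid y]\le K\|\Psi\|^2.\tag{A.3}$$

**The remainder.** For one query, put

$$N=\frac1b\sum_jM_A(x,x_j')M_{\alpha_t}(u,y_j'),\qquad N'=\partial_uN,\qquad\Omega=1-\gamma+\gamma N\ge\tfrac12.$$

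Its loss is $\frac12(\gamma N'/\Omega-\rho)^2$. The gradient of this loss, multiplied by $-1/\gamma$, is

$$\Big(\rho-\frac{\gamma N'}\Omega\Big)\Big(\frac{\nabla N'}\Omega-\frac{\gamma N'\nabla N}{\Omega^2}\Big).\tag{A.4}$$

Let $\bar M$ and $\bar D$ be the memory averages of $M_A(x,x_j')$ and $\|\nabla_AM_A(x,x_j')\|_F$. Then

$$N,\,|N'|\le K\bar M,\qquad\|\nabla N\|_F,\,\|\nabla N'\|_F\le K\bar D,\qquad|\Omega^{-1}-1|\le K\gamma(1+\bar M).$$

Since $\gamma N\le\Omega$, both $|\rho|$ and $\gamma|N'|/\Omega$ are at most $\sup_{|y'|\le1}|\rho_t(u,y')|\le K(1+|\xi|)$. So (A.4) differs from $\rho\nabla N'$ by at most $K\gamma(1+|\xi|)(1+\bar M)\bar D$ in Frobenius norm. By Cauchy–Schwarz, this has expectation at most $K\gamma d$. The bound on $E$ follows, with

$$\widehat G=\frac1{b^2}\sum_{i,j}\rho_{t_i}(u_i,y_i)\,\Phi(y_j')(t_i,u_i)\,\nabla_AM_A(x_i,x_j').$$

**The mean.** For $v,w\in\mathbb R^r$, define

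$$m_\ell(w)=\mathbb E\big[\mathrm{He}_{\ell+1}(Z)[w]\otimes\Phi(Y)\big],\qquad v^\top\Gamma(C)w=\sum_{\ell\ge0}\frac{\langle m_\ell(v),C^{\otimes\ell}m_\ell(w)\rangle}{\ell!}.\tag{A.5}$$

Bessel's inequality gives $\|m_\ell(w)\|^2\le K(\ell+1)!\|w\|^2$, so $\Gamma$ is bounded. It is positive semidefinite and increasing, because $0\preceq C\preceq C'$ implies $0\preceq C^{\otimes\ell}\preceq C'^{\otimes\ell}$.

The part of $X$ orthogonal to $U$ is independent of $(Z,Y)$. Therefore $\mathbb E[\mathrm{He}_\ell(X)\mid Z,Y]=U^{\otimes\ell}\mathrm{He}_\ell(Z)$. Together with (A.3), this gives $\mathbb E\widehat G=U\Gamma(U^\top AU)U^\top$.

**The variance.** Let $\kappa=\rho\,\Phi(y')(t,u)D_{vw}(x,x')$. By the Hoeffding decomposition, its average over the $b^2$ pairs has variance at most

$$\frac{\mathbb E\big[\mathbb E(\kappa\mid\text{query})^2\big]+\mathbb E\big[\mathbb E(\kappa\mid\text{memory example})^2\big]}b+\frac{\mathbb E\kappa^2}{b^2}.$$

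By (A.2) and (A.3), $\mathbb E\kappa^2\le K$. Put $\widetilde m_\ell=U^{\otimes\ell}m_\ell(U^\top w)$. Then $\mathbb E(\kappa\mid\text{query})=\rho\,\Psi_x(t,u)$, where

$$\Psi_x=\sum_\ell\frac1{\ell!}\big\langle\mathrm{He}_{\ell+1}(x),\,v\otimes A^{\otimes\ell}\widetilde m_\ell\big\rangle\in\mathcal H.$$

Using (A.1), $0\preceq A\preceq\frac12I$ and $(\ell+1)2^{-\ell}\le1$, we obtain

$$\mathbb E\|\Psi_X\|^2\le\sum_\ell\frac{\ell+1}{\ell!}\|A^{\otimes\ell}\widetilde m_\ell\|^2\le\sum_\ell\frac{\langle\widetilde m_\ell,A^{\otimes\ell}\widetilde m_\ell\rangle}{\ell!}=w^\top Gw.$$

By (A.3), the first conditional expectation has second moment at most $Kw^\top Gw$. The other equals $\langle\Phi(y'),\Psi'_{x'}\rangle$, where $\Psi'$ is defined with $v$ and $w$ exchanged. Its second moment is at most $Kv^\top Gv$. Averaging the statistics for $D_{vw}$ and $D_{wv}$ proves (4.1). ∎

## B PROOF OF LEMMA 4.8

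We first record a completeness property. Suppose that $\Theta\in L^2$ and $\mathbb E[\Theta\Phi(Y)]=0$. Then, for some $t$, the function $u\mapsto\mathbb E[\Theta M_{\alpha_t}(u,Y)]$ is constant. Integrating it against $\mathrm{He}_l(u)\varphi(u)$ gives

$$\mathbb E[\Theta\,\mathrm{He}_l(Y)]=0\qquad\text{for all }l\ge1.\tag{B.1}$$

Write $V,W,k,\zeta$ for $V_{j-1},W_j,k_j,\zeta_j$, and let $C=\frac14P_V+aP_W$. For every $i\ge0$,

$$C^{\otimes(i+k-1)}\succeq4^{-i}a^{k-1}P_V^{\otimes i}\otimes P_W^{\otimes(k-1)}.$$

By (A.5), $w^\top\Gamma(C)w\ge a^{k-1}Q(w)$, where

$$Q(w)=\sum_{i\ge0}\frac{4^{-i}}{(i+k-1)!}\Big\|\big(P_V^{\otimes i}\otimes P_W^{\otimes(k-1)}\big)m_{i+k-1}(w)\Big\|^2.$$

This is a finite, positive semidefinite quadratic form that does not depend on $a$.

Take $w\in V^\perp$. Hermite tensors factor over orthogonal subspaces, and $\zeta\in W^{\otimes k}$ almost surely. The tensor inside the norm is therefore

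$$\mathbb E\big[\mathrm{He}_i(Z_V)\otimes\zeta[w]\otimes\Phi(Y)\big].$$

It vanishes when $\zeta[w]=0$. Conversely, suppose that $Q(w)=0$. By (B.1),

$$\mathbb E\big[\mathrm{He}_l(Y)\,\mathrm{He}_i(Z_V)\otimes\zeta[w]\big]=0\qquad(i\ge0,\ l\ge1).$$

The same holds for $l=0$, because $\mathrm{He}_k(Z_{V^\perp})$ is centered and independent of $Z_V$. Hermite completeness gives $\mathbb E[p(Y)\zeta[w]\mid Z_V]=0$ for every polynomial $p$. Since $Y$ is bounded and $\zeta$ is a function of $(Y,Z_V)$, we conclude that $\zeta[w]=0$.

Thus the form $Q(w)+\|P_Vw\|^2$ on $\mathbb R^r$ has null space exactly $V_j^\perp$. In particular,

$$Q(w)+\|P_Vw\|^2\ge c\|P_Ww\|^2.\tag{B.2}$$

We finish by induction on $j$. The previous case at $a=\frac14$, together with monotonicity, gives $\Gamma(C)\succeq\Gamma(\frac14P_V)\succeq cP_V$. For $j=1$ this is trivial. Multiplying (B.2) by $a^{k-1}\le1$ now gives $a^{k-1}\|P_Ww\|^2\le Kw^\top\Gamma(C)w$. Adding the two bounds proves the lemma. ∎

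## C PROOF OF LEMMA 4.9

Put $\theta=\eta d/b$. We may assume $\theta\le\tau$, since otherwise the probability bound is vacuous. Then $b\ge d$. Also

$$\|A\|_F\le\|A_{22}\|_F+2\|AU\|_F\le2+\sqrt r,$$

so Lemma 4.7 applies. Write $\Gamma=\Gamma(A_{11})$, $\Delta=H-A$ and $\Lambda=\eta\Gamma+\tau a_0I_r$.

**A good event.** We claim that, with probability at least $1-K\theta/\tau$,

$$\|\Lambda^{-1/2}(\Delta_{11}-\eta\Gamma)\Lambda^{-1/2}\|_F\le\tfrac18,\qquad\|\Delta_{21}\Lambda^{-1/2}\|_F^2\le\tau,\qquad\|\Delta_{22}\|_F\le\tau.\tag{C.1}$$

We have $\Delta=\eta G+\Xi+\eta E$, where $\Xi=\eta(\widehat G-G)$. Choose a basis that respects the blocks and diagonalizes $\Lambda$. Let $\mu_1,\dots,\mu_r\ge\tau a_0$ be the eigenvalues of $\Lambda$, and put $\mu_i=0$ for $i>r$. By (4.1),

$$\mathbb E\,\Xi_{il}^2\le K\Big(\frac\theta d(\mu_i+\mu_l)+\frac{\theta^2}{d^2}\Big).$$

Summing over each block and using $\theta\le\tau$ gives

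$$\mathbb E\|\Lambda^{-1/2}\Xi_{11}\Lambda^{-1/2}\|_F^2\le K\theta/\tau,\qquad\mathbb E\|\Xi_{21}\Lambda^{-1/2}\|_F^2\le K\theta,\qquad\mathbb E\|\Xi_{22}\|_F^2\le K\theta^2.$$

By Markov's inequality, these three norms are at most $\frac1{16}$, $\frac12\sqrt\tau$ and $\frac12\tau$, except with probability $K\theta/\tau$. Moreover, $\mathbb E\|\eta E\|_F\le K\eta\gamma d\le K\theta/d$. Hence $\|\eta E\|_F\le\tau a_0/16$, except with probability $K\theta/\tau$. Together these bounds imply (C.1), which we assume from now on.

**A block-diagonal lower bound.** For vectors $v_1,v_2$ in the two blocks,

$$2|v_2^\top\Delta_{21}v_1|\le\tfrac18v_1^\top\Lambda v_1+8v_2^\top\Delta_{21}\Lambda^{-1}\Delta_{12}v_2.$$

Set $B=8\Delta_{21}\Lambda^{-1}\Delta_{12}-\Delta_{22}$, so that $\|B\|_F\le9\tau$. Since $\Delta_{11}\succeq\eta\Gamma-\frac18\Lambda$ and $A\succeq a_0I$,

$$H\succeq a_0I+\begin{pmatrix}\frac34\eta\Gamma-\frac14\tau a_0I&0\\0&-B\end{pmatrix}\succ-I.\tag{C.2}$$

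**Part (a).** For $x>-1$, clipping $x$ to $[a_0,\frac12]$ gives at least $\frac12\psi(x)$. Thus $A^+\succeq\frac12\psi(H)$. Matrix inversion reverses the Loewner order, so $\psi(H)=I-(I+H)^{-1}$ is increasing on $\{H\succ-I\}$. Apply $\psi$ to (C.2), take the first block, and use $1-\tau/4\ge\frac34$.

**Part (b).** By (C.2), $a_0I-H\preceq\mathrm{diag}(\frac14\tau a_0I_r,B)$. Weyl's monotonicity of eigenvalues shows that the positive part $L=(a_0I-H)_+$ satisfies

$$\|L\|_F\le\tfrac14\tau a_0\sqrt r+9\tau\le10\tau.$$

Clipping gives $A^+\preceq H+L$. Therefore

$$0\preceq A^+_{22}-a_0I\preceq(A_{22}-a_0I)+\Delta_{22}+L_{22}.$$

The Frobenius norm is increasing on positive semidefinite matrices, so $J(A^+)\le J(A)+11\tau$.

**Part (c).** The first bound follows from (C.2). The other two follow from

$$\|H_{21}\|_F\le\tfrac12\sqrt r+\sqrt{\tau\|\Lambda\|_{\rm op}}\le K\sqrt\eta,\qquad\|H_{22}\|_{\rm op}\le a_0+J(A)+\tau\le\tfrac12.\qquad∎$$

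## D PROOF OF THEOREM 4.4

Take $\tau=1/(200S)$. Each step uses fresh data, so Lemma 4.9 applies conditionally on the past. We have $J(A_0)=0$ and $11\tau S<\frac1{16}$, so part (b) preserves the hypothesis of that lemma. Its conclusions therefore hold at all $S$ steps, except with probability $K\eta dS^2/b\le\delta$. We work on this event and write $C_s=(A_s)_{11}$.

**Crossing the leaps.** Say that $C$ is in state $(j,a)$ if

$$C\succeq\tfrac14P_{V_{j-1}}+aP_{W_j},\qquad a_0/8\le a\le\tfrac14.$$

The matrix $C_0=a_0I$ is in state $(1,a_0/8)$.

Suppose that $C_s$ is in state $(j,a)$. By monotonicity and Lemma 4.8,

$$\Gamma(C_s)\succeq c\big(P_{V_{j-1}}+a^{k_j-1}P_{W_j}\big).$$

Since $a^{k_j-2}\ge(a_0/8)^{\bar k-2}$, the condition on $\eta$ ensures that $\frac34\eta c\ge1$ and $\frac3{16}\eta ca^{k_j-1}\ge2a$. Now use Lemma 4.9(a), the matrix monotonicity of $\psi$, and the bound $\psi(x)\ge\frac12\min(x,1)$ for $x\ge0$. They give

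$$C_{s+1}\succeq\tfrac14P_{V_{j-1}}+\min(\tfrac14,2a)P_{W_j}+\tfrac18a_0P_{V_j^\perp}.$$

If $2a<\frac14$, the new state is $(j,2a)$. Otherwise it is $(j+1,a_0/8)$, unless $j$ is the last leap. In that case $C_{s+1}\succeq\frac14I$, and the same inequality shows that this bound persists. Hence $C_s\succeq\frac14I$ for all $s\ge r\lceil\log_2(2\sqrt d)\rceil$, and in particular for $s=S-1$ and $s=S$.

**The rank.** We have $(A_S)_{11}\succeq\frac14I$ and $\|(A_S)_{22}\|_{\rm op}\le a_0+\frac1{16}\le\frac18$. By the Courant–Fischer theorem, exactly $r$ eigenvalues of $A_S$ are at least $\frac14$. Thus $\widehat r=r$.

**The accuracy.** Let $H$ be the matrix before the last projection. Then $\widehat P=\widehat U\widehat U^\top$, where $H\widehat U=\widehat UD$ and the diagonal matrix $D$ holds the $r$ largest eigenvalues of $H$.

Lemma 4.8 gives $\Gamma(C_{S-1})\succeq cI$. Lemma 4.9(c) and Courant–Fischer then give $D\succeq\frac34c\eta I\succeq I$. The second block of the eigenvector equation is

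$$\widehat U_2=(H_{21}\widehat U_1+H_{22}\widehat U_2)D^{-1}.$$

By Lemma 4.9(c), $\|\widehat U_2\|_F\le K\eta^{-1/2}+\frac12\|\widehat U_2\|_F$. Therefore

$$\|\widehat P-UU^\top\|_F=\sqrt2\,\|\widehat U_2\|_F\le K\eta^{-1/2}.\qquad∎$$

## E PROOF OF THEOREM 4.5

Write $x=x_{\rm new}=Uz+x_\perp$ with $U^\top x_\perp=0$. Put $e=\|(I-\widehat P)U\|_F$ and $\Theta=\|\widehat Px_\perp\|$. On $\mathcal E$, we have $e\le\min(\sqrt r,K\eta^{-1/2})$.

**The irrelevant coordinates.** Let $O$ be an orthogonal matrix with $OU=U$. Replacing every covariate $X$ by $OX$ preserves the law of the data and replaces $\widehat P$ by $O\widehat PO^\top$. It leaves $\mathcal E$ unchanged. Averaging over $O$ gives

$$\mathbb E[\mathbf 1_{\mathcal E}\Theta^2]=\frac{\|x_\perp\|^2}{d-r}\,\mathbb E\big[\mathbf 1_{\mathcal E}\|\widehat P(I-UU^\top)\|_F^2\big]\le\frac{K\|x\|^2}{\eta d}.\tag{E.1}$$

If $d=r$, then $\Theta=0$. The coverage error is at most one, so the event $\mathcal E\cap\{\Theta>1\}$ contributes at most $\mathbb E[\mathbf 1_{\mathcal E}\Theta]$. We now condition on a training outcome in $\mathcal E\cap\{\Theta\le1\}$.

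**The variance.** For the final memory, define

$$w_j=M_{\widehat A}(x,x_j'),\qquad\widehat F(y)=\frac{\sum_jw_j\mathbf 1\{y_j'\le y\}}{\sum_jw_j},\qquad\bar F(y)=\mathbb E[w_1\mathbf 1\{y_1'\le y\}].$$

We have $\mathbb Ew_1=1$. The semigroup property of the Mehler kernel gives

$$\mathbb Ew_1^2=M_{\widehat A^2}(x,x)\le h^{-r}e^{\|\widehat Px\|^2/2}\le K_Rh^{-r}.$$

Symmetrize, sort the responses, and apply Doob's $L^2$ inequality to the signed partial sums. This yields

$$\mathbb E\sup_y\Big|\frac1{n_0}\sum_jw_j\mathbf 1\{y_j'\le y\}-\bar F(y)\Big|\le4\sqrt{\mathbb Ew_1^2/n_0}.$$

Normalizing the weights adds at most $|n_0^{-1}\sum_jw_j-1|$. Hence

$$\mathbb E\|\widehat F-\bar F\|_\infty\le K_R(n_0h^r)^{-1/2}.\tag{E.2}$$

**The bias.** Tilting $\mathcal N(0,I)$ by $M_{\widehat A}(x,\cdot)$ produces $\mathcal N(\widehat Ax,I-\widehat A^2)$. Thus $\bar F(y)=\mathbb EF(y|Z')$ with $Z'\sim\mathcal N(\mu,\Sigma)$, where

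$$\mu=\sqrt{1-h^2}\,U^\top\widehat Px,\qquad\Sigma=I_r-(1-h^2)U^\top\widehat PU.$$

These satisfy $\|\mu-z\|\le(h^2+e^2)R+\Theta$ and $\operatorname{tr}\Sigma\le rh^2+e^2$. By Assumption 4.3,

$$|\mathbb EF(y|Z')-F(y|\mu)|\le K(\operatorname{tr}\Sigma)^{\beta/2}.$$

For $\beta=1$ this is the Lipschitz bound. For $\beta>1$ it follows from Taylor's theorem, since the linear term has mean zero. Therefore

$$\|\bar F-F(\cdot|z)\|_\infty\le K_R(h^\beta+e+\Theta).\tag{E.3}$$

**The sampler.** The function $s_{\widehat A,1}(x,\cdot,\cdot)$ is the exact score of the forward process started from $\widehat F$. At time $2\log n_0$, that process is within $K/n_0$ of $\mathcal N(0,1)$ in total variation. By time reversal and data processing, the generated law is within $K/n_0$ of the law of $\alpha_t\widehat Y+\sigma_t\xi$, where $\widehat Y\sim\widehat F$ and $t=n_0^{-2}$.

Replacing $\widehat Y$ by $Y\sim F(\cdot|z)$ changes this distribution function by at most $\|\widehat F-F(\cdot|z)\|_\infty$. Since $|Y|\le1$ and $F(\cdot|z)$ is Lipschitz, removing the scaling and the noise changes it by at most $K(1-\alpha_t+\sigma_t)\le K/n_0$.

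Let $F_1$ be the empirical distribution function of the $n_1$ generated responses. The Dvoretzky–Kiefer–Wolfowitz inequality, (E.2) and (E.3) give

$$\mathbb E\|F_1-F(\cdot|z)\|_\infty\le K_R\big(h^\beta+(n_0h^r)^{-1/2}+e+\Theta+n_1^{-1/2}\big).\tag{E.4}$$

**Coverage.** Every empirical quantile satisfies $F_1(\widehat q_v-)\le v\le F_1(\widehat q_v)$. Since $F(\cdot|z)$ is continuous, $|F(\widehat q_v|z)-v|\le\|F_1-F(\cdot|z)\|_\infty$. It follows that

$$\sup_\alpha|\mathrm{cov}_\alpha-(1-\alpha)|\le2\|F_1-F(\cdot|z)\|_\infty.$$

Insert $h=n_0^{-1/(2\beta+r)}$ into (E.4), average over the training outcomes, and apply (E.1). ∎
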